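# Partitioned Learned Bloom Filters Are Universal for Independent Keys, Once the Model Is Amortized

Claude

*Autonomous unpublished manuscript*

## Abstract

A partitioned learned Bloom filter (PLBF) scores an input with a model and uses the score to choose a backup filter. We ask whether any other design can save more space. For independent, identically distributed keys, we show that none can once the model is amortized. Any filter that stores $n$ keys in $b$ bits per key, at expected false positive rate $F$, converts to a PLBF with the same rate and a space objective of at most $b+2\delta$ bits per key, model included. This holds once the PLBF stores $O(nb/(\delta^2F))$ or more keys, and its model makes $O(1/(\delta F))$ calls to the original query algorithm.

We deduce a formula for the optimal space of filters with polynomial-size query circuits, when $F$ is at least inverse polynomial and keys and non-keys have disjoint supports. It is a computational version of the KL divergence formula for PLBFs. We also determine the worst-case loss without amortization, for models trained independently of the keys. It is a factor of $(1+o(1))\log(1/F)/\log\log(1/F)$ as $F\to0$. It drops to $e/(e-1)$ when the query distribution is known, likelihood ratios are at most $1/F$, and computation is unrestricted.

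## 1 Introduction

A filter represents a set of keys so that every key is accepted and most non-keys are rejected [Bloom 1970]. For arbitrary sets in a large universe, a false positive rate of $F$ costs $\log(1/F)$ bits per key [Carter et al. 1978]. Learned Bloom filters go below this bound by using a model that tells keys from typical non-keys [Kraska et al. 2018, Mitzenmacher 2018, Dai and Shrivastava 2020].

The PLBF of [Vaidya et al. 2020] splits the range of the model's score into regions, each with its own backup filter. Suppose region $i$ holds a fraction $g_i$ of the keys and $h_i$ of the non-key queries, and no optimal rate is capped at 1. With ideal backup filters, $N$ keys then take

$$N\log(1/F)-N\,D_{KL}(g\,\|\,h)+\text{size of the model}\tag{1}$$

bits. This describes the best use of a given model within one architecture, and it leaves three questions open.

**Is this the right architecture?** A filter need not compute a score. It may write the whole set into a neural memory [Rae et al. 2019], record frequent non-keys [Deeds et al. 2020], or search for a short program that accepts the keys. Such a filter might exploit structure that no efficient score can detect.

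**Which divergence is the real limit?** The lower bound of [Bercea et al. 2022] uses the true probabilities of keys and queries. If no URL is both malicious and benign, the two distributions have disjoint supports and that bound is zero. The obstacle is then the difficulty of classification, which the bound does not measure.

**How much does the model cost?** Eq. 1 pays separately for the model and the keys. A general filter can use the same bits for both.

We answer these questions for keys drawn independently from an arbitrary distribution. Space and false positive rates are measured in expectation, and $L=\log(1/F)$.

Our main result (Theorem 1) is a black-box conversion from filters to PLBFs. We run the given filter on $O(1/(\delta F))$ independent training sets, and score an input by the number of copies that accept it. The resulting PLBF loses at most $2\delta$ bits per key once it holds enough keys to amortize the copies. Nothing is assumed about how the original filter works or how long it takes to build. For all but boundedly many powers of two, no increase in the number of keys is needed (Corollary 1).

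The conversion yields the optimal space of filters with polynomial-size query circuits, for $F$ at least inverse polynomial and disjoint supports (Theorem 2 and Corollary 2). It is the optimal PLBF cost for the least favorable key distribution that small circuits cannot distinguish from the true one.

We then find the price of partial amortization, for models trained independently of the keys. If the PLBF holds $K$ times as many keys as the filter, where $1\le K\le 2^L/L$, the worst-case ratio of bits per key is $(1+o(1))L/\log(KL)$ as $F\to0$ (Theorem 4). For $K=1$, the ratio is $e/(e-1)$ if the query distribution is known, likelihood ratios are at most $1/F$, and computation is unrestricted (Theorem 3). Both upper bounds carry a vanishing additive term.

Finally, [Vaidya et al. 2020] observed little gain from training with a KL loss in place of squared loss, and left the matter open. Appendix B.1 bounds the possible gain in backup space by the improvement that remains available in squared loss.

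## 2 Background

### 2.1 Filters

Logarithms are base 2, and $0<F\le1/2$. The universe $U$ is finite. Keys $X_1,\dots,X_n$ are independent draws from $P$, and non-key queries come from $Q$.

A *filter* consists of a builder and a query algorithm. They share public randomness $R$, which is independent of the keys. The builder outputs a string $M$, using a prefix-free code for each value of $R$. The pair $(M,R)$ determines the set $A\subseteq U$ of accepted inputs, which must contain every key. The filter has *$b$ bits per key* and *rate $F$* if

$$\mathbb E|M|\le nb,\qquad \mathbb E\,Q(A)\le F.$$

For disjoint supports this is the usual false positive rate. Otherwise it also counts the event that a query equals a stored key. The builder may know $P$ and $Q$ and may take any amount of time. Fixed program code is not charged, either for filters or for PLBFs.

### 2.2 Partitioned Learned Bloom Filters

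A *model* is a prefix-free string $W$. Together with public randomness, it specifies a score and a rate for each score value. Write $f(x)\in[0,1]$ for the rate assigned to $x$. The model is *key-independent* if it is generated without seeing the $N$ keys to be stored. It has rate $F$ if $\mathbb E\,\mathbb E_Qf\le F$, and its *cost* is

$$\frac{\mathbb E|W|}{N}+\mathbb E\,\mathbb E_P\log\frac1f.\tag{2}$$

The outer expectations are over the model. Eq. 2 is the objective of [Vaidya et al. 2020] with ideal backup filters, divided by $N$. We call its second term the *backup cost*.

Some restriction on the model is needed for our question to have content, since otherwise the whole filter could be declared a model. The models of Theorem 1 are key-independent, and they also occupy only $\delta$ bits per key once amortized.

The following lemma, proved in Appendix A, shows that real backup filters attain Eq. 2 up to a small loss.

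**Lemma 1.** *Let $\delta\le1/2$ be a power of two. The rates of a rate-$F$ model can be rounded to $k=O(\delta^{-1}\log(1/(\delta F)))$ values, keeping rate $F$. Backup filters for any set $S$ of $N$ keys can then be built in expected polynomial time, given the rounded rates, with expected size at most*

$$\sum_{x\in S}\log\frac1{f(x)}+4\delta N+O\!\left(\frac{N\log\log N}{\log N}+k\log N\right).$$

*Each non-key is accepted with probability at most its rounded rate. Hash functions that are $(N+1)$-wise independent suffice.*

### 2.3 Related Techniques

Lemma 2 below uses a standard information argument. It is close to the lower bounds of [Bercea et al. 2022] and of [Guo and Li 2026], who treat uniformly random key sets. Our point is that the function in this lower bound can be estimated by running the filter, so it can serve as a model. That compression implies prediction is the principle of Occam's razor [Blumer et al. 1987], and voting over resampled training sets is bagging [Breiman 1996].

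Our computational divergence follows the definition of pseudoentropy in [Håstad et al. 1999], and the minimax step in Theorem 2(b) is that of [Barak et al. 2003]. Related quantities describe prediction [Vadhan and Zheng 2012] and hypothesis testing [Marcussen et al. 2024, Meyer et al. 2025]. For lossless compression, the analogous characterization fails relative to an oracle [Wee 2004].

The usual hybrid argument does not apply to a builder with unlimited time. General leakage lemmas [Gentry and Wichs 2011] do apply, but they lose a factor exponential in the filter's size $nb$. Our loss in circuit size is $O(1/(\delta F))$.

## 3 From Any Filter to a PLBF

### 3.1 Design

Fix an integer $T\ge1$. Draw $T$ independent training sets of $n$ keys each. Build the given filter on each set with independent randomness, obtaining accepted sets $A_1,\dots,A_T$. The model is the concatenation of the $T$ strings. Its score and rates are

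$$s(x)=\#\{j:x\in A_j\},\qquad f(x)=\frac{s(x)+1}{T+1/F}.\tag{3}$$

The conversion itself uses no samples of non-keys and no threshold search. Evaluating the model takes $T$ queries to the original filter.

### 3.2 Analysis

Let $a(x)=\Pr[x\in A]$ be the probability that a filter built on random keys accepts the fixed input $x$. A small filter must accept typical *unseen* keys with noticeable probability.

**Lemma 2.** *A filter with $b$ bits per key and rate $F$ satisfies $\mathbb E_Q\,a\le F$ and $\mathbb E_P\log(1/a)\le b$.*

*Proof.* First, $\mathbb E_Q\,a=\mathbb E\,Q(A)\le F$. Next, since $R$ and the keys are all independent,

$$nb\ge H(M\mid R)\ge I(X_1,\dots,X_n;M,R)\ge I(X_1,\dots,X_n;A)\ge\sum_{i=1}^n I(X_i;A).\tag{4}$$

The term $I(X_i;A)$ is the average, over $x\sim P$, of the KL divergence between the law of $A$ given $X_i=x$ and the unconditional law of $A$. The event $x\in A$ has probability 1 under the first law and $a(x)$ under the second. By data processing, the divergence is at least $\log(1/a(x))$. ∎

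**Theorem 1.** *Suppose a filter for $n$ independent keys has $b$ bits per key and rate $F$. Then Eq. 3 defines a key-independent model of rate $F$, whose cost for $N$ keys is at most*

$$b+\log\left(1+\frac1{FT}\right)+\frac{Tnb}{N}.$$

*In particular, let $0<\delta\le1$, $T=\lceil2/(\delta F)\rceil$ and $N\ge Tnb/\delta$. Then the model has expected size at most $\delta N$, and the cost is at most $b+2\delta$.*

*Proof.* For fixed $x$, the score $s(x)$ is binomial with parameters $T$ and $a(x)$. Clearly $f\le1$, and Lemma 2 gives

$$\mathbb E\,\mathbb E_Qf\le\frac{TF+1}{T+1/F}=F.$$

For $a=a(x)>0$, summing the binomial probabilities gives

$$\mathbb E\,\frac{T+1}{s(x)+1}=\frac{1-(1-a)^{T+1}}{a}\le\frac1a.$$

By Jensen's inequality,

$$\mathbb E\log\frac{T+1}{s(x)+1}\le\log\frac1{a(x)}.\tag{5}$$

Average over $x\sim P$ and apply Lemma 2. The backup cost is at most

$$b+\log\frac{T+1/F}{T+1}\le b+\log\left(1+\frac1{FT}\right).$$

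The model has expected length at most $Tnb$. The last claim follows from $\log(1+\delta/2)\le\delta$. ∎

The proof also applies to a fixed set $S$ of $N$ keys. Take $P$ uniform on $S$, so that $\sum_{x\in S}\log(1/f(x))=N\,\mathbb E_P\log(1/f)$. The same bound then holds for a PLBF storing $S$, where $b$ and $F$ describe the filter's performance on $n$ random draws from $S$.

At most scales, the increase from $n$ to $N$ can be avoided.

**Corollary 1.** *Fix $P$, $Q$, $F$ and $0<\delta\le1$. For each $i\ge0$, take any rate-$F$ filter for $2^i$ keys, with $b_i$ bits per key. For all but $O(\delta^{-1}L(L+\log(1/\delta)))$ values of $i$, a key-independent rate-$F$ model for $2^i$ keys has cost at most $b_i+3\delta$. The model is either empty or given by Eq. 3 for one of the smaller filters.*

*Proof.* Put $\beta_i=\min(L,b_0,\dots,b_i)$, with $\beta_i=L$ for $i<0$. Let $T=\lceil2/(\delta F)\rceil$ and $r=\lceil\log(TL/\delta)\rceil$. For $2^i$ keys, either the constant rate $F$ or Theorem 1 gives cost at most $\beta_{i-r}+2\delta$. The differences $\beta_{i-r}-\beta_i$ are nonnegative, and their sum telescopes to at most $rL$. So at most $rL/\delta$ of them exceed $\delta$. ∎

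### 3.3 The Optimal Space of Efficient Filters

Let $U=\{0,1\}^d$, and fix $Q$ and $F$. For a distribution $P'$, define

$$B(P')=\inf\left\{\mathbb E_{P'}\log\frac1f\ :\ f:U\to(0,1],\ \mathbb E_Qf\le F\right\}.$$

This is the backup cost with a perfect model. When $P'\le Q/F$ pointwise, it equals $L-D_{KL}(P'\|Q)$, as in Eq. 1.

Call $P'$ *$(t,\gamma)$-indistinguishable* from $P$ if every Boolean circuit of size at most $t$ accepts the two with probabilities differing by at most $\gamma$. Negations do not count toward size, and $t\ge1$. Define

$$B_{t,\gamma}=\sup\{B(P'):P'\text{ is }(t,\gamma)\text{-indistinguishable from }P\}.$$

The saving $L-B_{t,\gamma}$ is a computational version of the divergence in Eq. 1.

**Theorem 2.**

*(a) Suppose a filter for independent keys has $b$ bits per key and rate $F$, and each of its accepted sets has a circuit of size $t$. Let $0<\delta\le1$ and $T=\lceil2/(\delta F)\rceil$. Then $b\ge B_{t',\gamma}-2\delta$, where $t'=O(Tt)$ and $\gamma=\delta/\log(T+1)$.*

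*(b) For all $t$ and $0<\gamma\le1$, there is a score with $O(d/\gamma^2)$ values, computed by a circuit of size $O(td/\gamma^2)$, whose optimal backup cost at rate $F$ is at most $B_{t,\gamma}$.*

*Proof.* (a) Let $P'$ be $(t',\gamma)$-indistinguishable from $P$. Fix an outcome of the model in Eq. 3. Up to an additive constant,

$$\log\frac1{f(x)}=\sum_{j=0}^{T-1}\log\frac{j+2}{j+1}\cdot\mathbf 1[s(x)\le j].$$

Each indicator has a circuit of size $O(Tt)$, and the weights sum to $\log(T+1)$. Hence $\mathbb E_{P'}\log(1/f)\le\mathbb E_P\log(1/f)+\delta$.

Now average over the model, and let $\bar f(x)=\mathbb Ef(x)$. The proof of Theorem 1 shows that $\mathbb E_Q\bar f\le F$ and that the backup cost is at most $b+\delta$. By Jensen's inequality,

$$B(P')\le\mathbb E_{P'}\log(1/\bar f)\le b+2\delta.$$

(b) Take $\beta>B_{t,\gamma}$, and let $\mathcal K=\{P':B(P')\ge\beta\}$. Since $B$ is an infimum of linear functions, $\mathcal K$ is convex and compact.

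Suppose $\mathcal K$ is nonempty. For each $P'\in\mathcal K$, some circuit $C$ of size at most $t$ has $\mathbb E_PC-\mathbb E_{P'}C>\gamma$. By the minimax theorem, one distribution over such circuits has expected advantage at least $\gamma$ against all of $\mathcal K$. By Hoeffding's inequality and a union bound over $U$, the average of some $O(d/\gamma^2)$ of these circuits is within $\gamma/4$ of the distribution's mean at every input. Let $s$ be their sum. Then

$$\mathbb E_Ps>\mathbb E_{P'}s\quad\text{for every }P'\in\mathcal K.\tag{6}$$

If $\mathcal K$ is empty, a constant score satisfies Eq. 6.

Define $P^*$ as follows. Draw a value $v$ with probability $P(s=v)$. Then draw $x$ from $Q(\cdot\mid s=v)$, or from $P(\cdot\mid s=v)$ if $Q(s=v)=0$. The score has the same law under $P^*$ and $P$, so $P^*\notin\mathcal K$. Thus some $f$ has $\mathbb E_Qf\le F$ and $\mathbb E_{P^*}\log(1/f)<\beta$.

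Give region $v$ the rate $\mathbb E_Q[f\mid s=v]$, or rate 1 if $Q(s=v)=0$. The overall rate is at most $F$. By Jensen's inequality within each region, the backup cost under $P$ is below $\beta$. Only finitely many scores have the stated size, so we may let $\beta$ decrease to $B_{t,\gamma}$. ∎

**Corollary 2.** *Let $P$, $Q$, $F$ and a target $\beta$ depend on $d$. Assume that $P$ and $Q$ have disjoint supports and $F\ge1/\mathrm{poly}(d)$. The following are equivalent, where each statement is required for every constant $\delta>0$ and all large $d$.*

1. *Some rate-$F$ filter with polynomial-size query circuits uses at most $\beta+\delta$ bits per key.*
2. *Some rate-$F$ PLBF for polynomially many keys, whose model is a key-independent circuit of polynomial size, uses at most $\beta+\delta$ bits per key including the model.*
3. *$B_{p,1/p}\le\beta+\delta$ for some polynomial $p=p(d)$.*

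*Proof.* Theorem 2(a) shows that 1 implies 3. Given 3, apply Theorem 2(b) and Lemma 1. The circuit and its table of rounded rates take polynomially many bits, so a large enough polynomial $N$ gives 2. With the hash functions of Lemma 1, this PLBF has polynomial-size query circuits, which gives 1. Finally, for any PLBF as in 2, Lemma 1 supplies backup filters with such circuits at an arbitrarily small extra cost for a large enough polynomial $N$, so 2 implies 1. ∎

For example, suppose polynomial-size circuits cannot distinguish $P$ from $Q$. Since $B(Q)=L$, no filter covered by Corollary 2 saves a constant number of bits per key, however powerful its builder is.

## 4 The Cost of the Model

We now ask what is lost when $N$ is too small to amortize the model. For lower bounds on model size to be meaningful, the program code must not already contain the distribution. We therefore draw a hidden parameter $\theta$, and then draw the keys independently from $P_\theta$. Builders and model trainers may know $\theta$. Query algorithms and public randomness do not depend on it. All expectations now include $\theta$.

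Both lower bounds use a *coordinate instance*. Here $\theta$ has independent uniform coordinates in $[q]$. An input is a pair $(z,v)$, where $z$ has a fixed distribution and names a set $J(z)$ of coordinates, and $v\in[q]^{J(z)}$. Under $Q$, the vector $v$ is uniform. Under $P_\theta$, it equals $\theta_{J(z)}$. Adding a long random identifier to $z$ makes collisions among keys and queries as unlikely as desired.

**Lemma 3.** *In a coordinate instance, suppose each coordinate lies in $J(z)$ with probability at most $\rho$. Then every key-independent model of rate $F$ has backup cost at least $L-\rho\,\mathbb E|W|$.*

*Proof.* Let $V=(W,R)$ and let $X$ be a key. Averaged over $\theta$, the key has law $Q$. The Donsker–Varadhan inequality gives

$$\mathbb E\log f(X)\le I(V;X)+\log\mathbb E\,\mathbb E_Qf\le I(V;X)-L.$$

Since the coordinates are independent, every fixed set $J$ satisfies

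$$I(V;\theta_J)\le\sum_{j\in J}I(V;\theta_j\mid\theta_{<j}).$$

Also, $z$ is independent of $(V,\theta)$. Averaging over $z$ gives $I(V;X)\le\rho\,I(V;\theta)$. Finally, $I(V;\theta)\le H(W\mid R)\le\mathbb E|W|$. ∎

### 4.1 The Relaxed Problem

Suppose $Q$ is fixed and $P_\theta\le Q/F$ pointwise for every $\theta$. Then the ideal rates $FP_\theta/Q$ never exceed 1, as in the relaxed problem of [Vaidya et al. 2020].

**Theorem 3.** *Under these assumptions, suppose a filter for $n$ keys has $b$ bits per key and rate $F$. Then some key-independent model of rate $F$, not necessarily efficient, has cost at most*

$$\frac e{e-1}\,b+\frac{\log(nb+1)+5}{n}$$

*for the same number of keys. The constant $e/(e-1)$ is optimal.*

*Proof.* Write $X^t=(X_1,\dots,X_t)$, and let $p_t(x)=\Pr[X_{t+1}=x\mid X^t]$. On the support of $Q$, put $f_t=Fp_t/Q$, and put $f_t=1$ elsewhere. Then $f_t\le1$ and $\mathbb E_Qf_t=F$. Define

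$$\ell_t=\mathbb E\log\frac1{f_t(X_{t+1})}\ge0,\qquad C_t=\sum_{i<t}\ell_i.$$

*The filter pays at least $C_n$.* Let $a_t(x)=\Pr[x\in A\mid X^t]$. Use the first three inequalities of Eq. 4, then the chain rule, then data processing as in Lemma 2. This gives

$$nb\ge\sum_{t<n}I(X_{t+1};A\mid X^t)\ge\sum_{t<n}\mathbb E\log\frac1{a_t(X_{t+1})}.$$

Moreover, $\mathbb E[a_t(X_{t+1})/f_t(X_{t+1})]\le\mathbb E\,Q(A)/F\le1$. By Jensen's inequality, term $t$ of the last sum is at least $\ell_t$. So $nb\ge C_n$.

*The model $f_t$ takes about $C_t$ bits.* Since $P_\theta\le Q/F$,

$$I(\theta;X^t)=\sum_{i<t}\mathbb E\log\frac{P_\theta(X_{i+1})}{p_i(X_{i+1})}\le C_t.$$

We use the strong functional representation lemma [Li and El Gamal 2018]. For any pair $(\theta,Y)$ with finite mutual information $I$, it provides a variable $R$, independent of $\theta$, such that $Y$ is a function of $(\theta,R)$ and $H(Y\mid R)\le I+\log(I+1)+4$.

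Apply it with $Y$ a fresh training sample of size $t$, and let $W$ be a Huffman codeword for $Y$ given $R$. This key-independent model specifies $f_t$. Its backup cost is $\ell_t$, and its expected length is at most $C_t+\log(nb+1)+5$.

*Choosing $t$.* The last step is the calculation behind randomized ski rental [Karlin et al. 1994]. Let $D=\min_{t<n}(C_t+n\ell_t)$. Then $D-C_{t+1}\le(1-1/n)(D-C_t)$ for all $t<n$. Therefore

$$nb\ge C_n\ge\bigl(1-(1-1/n)^n\bigr)D\ge(1-1/e)D,$$

which proves the upper bound.

*Optimality.* Let $q=1/F$ be a power of two. Take the coordinate instance with $n$ coordinates in which $J(z)$ is a single uniform coordinate. It satisfies $P_\theta\le Q/F$. By Lemma 3 with $\rho=1/n$, every key-independent model costs at least $L$.

A filter can store a bitmap of the coordinates seen among the keys, together with their values. It accepts an input if the input matches a stored value. This filter has rate $F$ and uses $1+(1-(1-1/n)^n)L$ bits per key. Let $n$ and $L$ tend to infinity. ∎

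### 4.2 The General Problem

Without the bound on likelihood ratios, the loss is no longer a constant. The next theorem covers the range from $N=n$ to $N=n/(FL)$, at which point the ratio reaches $1+o(1)$.

**Theorem 4.** *Let $K=N/n\ge1$ and $\Lambda=\log(KL)\le L$. The following bounds hold as $F\to0$, uniformly in the other parameters.*

*(a) Any rate-$F$ filter for $n$ keys with $b$ bits per key yields a key-independent rate-$F$ model for $N$ keys of cost at most $(1+o(1))\,bL/\Lambda+o(1)$. The score is a vote of independent copies of the filter.*

*(b) For every $0<\alpha\le1$ with $\alpha n\ge L$, there is a family $P_\theta$, with $Q$ fixed, on which a rate-$F$ filter for $n$ keys uses $\alpha(\Lambda+O(1))$ bits per key, while every key-independent rate-$F$ model for $N$ keys costs at least $\alpha L$.*

*Proof.* (a) We use fewer voters and ignore small vote counts. Put

$$\delta=1/\Lambda,\qquad T=\lceil KL/\Lambda^2\rceil,\qquad L'=L+\log\Lambda,\qquad \Lambda'=\Lambda-3\log\Lambda-4.$$

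Since $\Lambda\ge\log L\to\infty$, we may assume $\Lambda'>0$. Keep the score of Eq. 3, and set

$$f(x)=\frac1{1+2\delta}\left(\delta F+\mathbf 1[s(x)\ge\Lambda]\,\frac{s(x)+1}{T+1}\right)\le1.$$

When $s\ge\Lambda$ we have $s+1\le(1+\delta)s$. The rate is therefore at most $(\delta F+(1+\delta)F)/(1+2\delta)=F$.

Fix $\theta$ and $x$, and let $a=\Pr[x\in A\mid\theta]$. We always have $\log(1/f(x))\le L'+3\delta$. There are two cases.

- If $Ta<16\Lambda$, then $\log(1/a)\ge\Lambda'$. Hence $\log(1/f(x))\le(L'/\Lambda')\log(1/a)+3\delta$.
- If $Ta\ge16\Lambda$, a Chernoff bound gives $\Pr[s(x)<\Lambda]\le e^{-Ta/8}\le L^{-2}$. By Eq. 5, $\mathbb E\log(1/f(x))\le\log(1/a)+3\delta+L'/L^2$.

Note that $L'/\Lambda'\ge1$. Apply Lemma 2 for each $\theta$ and average. The cost is at most

$$b\left(\frac{L'}{\Lambda'}+\frac TK\right)+3\delta+\frac{L'}{L^2}.$$

Here $L'/\Lambda'=(1+o(1))L/\Lambda$. Also $T/K\le L/\Lambda^2+L/2^\Lambda=o(L/\Lambda)$. The last two terms tend to zero.

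(b) The idea is to give each key many tags, so that a builder who sees a group of keys can find one tag common to all of them. Set

$$m=\lceil\alpha n/L\rceil,\qquad p=\frac m{\alpha N},\qquad q=\lceil2/F\rceil.$$

Then $m\le2\alpha n/L$ and $2^{-\Lambda}\le p\le2^{1-\Lambda}\le1$.

Take the coordinate instance with coordinates $[m]\times[w]$, where $w$ is chosen below. The variable $z$ selects a uniform block $u\in[m]$, and includes each coordinate $(u,j)$ in $J(z)$ independently with probability $p$. With probability $\alpha$, a key comes from this instance. Otherwise it is uniform on a separate fixed set that $Q$ never visits.

*Models.* Each coordinate is revealed with probability $\rho=p/m=1/(\alpha N)$. Keys in the separate set have nonnegative cost. By Lemma 3, every key-independent model costs at least

$$\frac{\mathbb E|W|}N+\alpha\left(L-\frac{\mathbb E|W|}{\alpha N}\right)=\alpha L.$$

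*The filter.* It accepts the separate set outright. For each block $u$, it stores the least $j$ such that every key in the block reveals $(u,j)$, together with the revealed value. For an empty block it stores $j=1$ and an arbitrary value. A query in block $u$ is accepted if it reveals that coordinate with that value. If no such $j$ exists, a flag tells the filter to accept the whole block.

Let $n_u$ be the number of keys in block $u$, so $\mathbb En_u=\alpha n/m\le L$. By Markov's inequality, the flag is set with probability at most

$$F/4+\left(1-p^{4L/F}\right)^w.$$

Since $p\ge F$, this is at most $F/2$ for a large $w$ depending only on $F$. An unflagged block accepts a query with probability $p/q\le F/2$. The filter thus has rate $F$.

Given $n_u$, the index $j$ is dominated by a geometric variable of mean $p^{-n_u}$. Hence $\mathbb E\log j\le\Lambda\alpha n/m\le L^2$. The Elias delta code writes $j$ in at most $\log j+2\log(1+\log j)+1$ bits. By Jensen's inequality, the index, value and flag together take $\Lambda\alpha n/m+O(L)$ bits in expectation. Summing over the $m$ blocks gives $\alpha n(\Lambda+O(1))$. ∎

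Take $K=\alpha=1$. The filter then uses $\log\log(1/F)+O(1)$ bits per key, while no key-independent model improves on $\log(1/F)$ at all. This filter can itself be read as a model fitted to the keys. Theorem 4 therefore also measures the largest possible benefit of training on the stored set.

## 5 Conclusion

For independent keys, any saving achieved by a filter can be reproduced by a score followed by ordinary backup filters, once the model is amortized. For inverse-polynomial rates and disjoint supports, this identifies the optimal space of efficient filters with a computational form of the PLBF objective. Theorems 3 and 4 give the sharp worst-case loss for key-independent models before amortization is complete.

The conversion shows what the architecture can express, but it is not a practical training method, since it multiplies query time by $O(1/(\delta F))$. We do not know whether the factor $e/(e-1)$ can be attained by an efficient conversion.

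## A Realizing the Objective with Backup Filters

We prove Lemma 1. Round $(1-\delta)f+\delta F$ down to the grid of numbers $2^{-c}\varphi$, where $c\ge0$ is an integer and $\varphi=(1+i\delta)/2$ for an integer $1\le i\le1/\delta$. The overall rate remains at most $F$. Adjacent grid points differ by a factor of at most $1+\delta$, so each key pays at most $\log\frac{1+\delta}{1-\delta}\le4\delta$ extra bits. Every rounded rate is at least $\delta F/2$, which gives the bound on $k$.

Consider a region with $m$ keys and rate $2^{-c}\varphi$. Record $m$ in $O(\log N)$ bits, and reject everything if $m=0$. Otherwise a query must pass two independent stages. Different seeds below name independent hash functions.

The first stage is the linear-algebra filter of [Dietzfelbinger and Pagh 2008]. Hash each input to a vector in $\mathbb F_2^m$, using the first seed for which the key vectors are linearly independent. Each seed succeeds with probability above $1/4$. Store the seed and the $m\times c$ matrix that maps each key's vector to its independent $c$-bit fingerprint. This takes $mc+O(1)$ expected bits, and a non-key passes with probability $2^{-c}$.

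The second stage hashes inputs into $\lceil m/\log N\rceil$ buckets. Each seed gives every input a coin that succeeds with probability $\varphi$. For each bucket, store the first seed under which all its keys succeed. A non-key passes with probability $\varphi$.

A bucket with $r$ keys needs $\varphi^{-r}\le2^r$ trials in expectation. With the Elias delta code, its seed takes $r\log(1/\varphi)+O(\log(r+2))$ expected bits. By concavity, the overhead over all regions is $O((N/\log N+k)\log\log N)$. Since $r$ is binomial with mean at most $\log N$, we have $\mathbb E2^r\le e^{\log N}$, so the expected time is polynomial.

Each probability above involves only the keys and at most one other input. Hence $(N+1)$-wise independence suffices. ∎

## B Additional Considerations

### B.1 Squared Loss and KL Loss

Let $Y$ be a uniform bit, and draw $X$ from $P$ if $Y=1$ and from $Q$ otherwise. Fix a score $s$.

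Describe a competitor by a function $a:U\to[0,1]$ with $\mathbb E_Qa\le F$ and $\mathbb E_P\log(1/a)\le b$. By Lemma 2, this covers every rate-$F$ filter with $b$ bits per key. It also covers the rates of any other model with backup cost $b$. Let $Z$ be a bit that equals 1 with probability $a(X)$, and put

$$\eta=\mathbb E\bigl(\mathbb E[Y\mid s(X),Z]-\mathbb E[Y\mid s(X)]\bigr)^2.$$

Thus $\eta$ is the drop in optimal squared error when the competitor's answer is added as a feature. The following bound is in the spirit of omniprediction [Gopalan et al. 2022].

**Theorem 5.** *With one region for each value of $s$, the optimal backup cost at rate $F$ is at most $b+2\log\bigl(1+2(\eta/F^2)^{1/4}\bigr)$.*

*Proof.* Let region $i$ have masses $g_i$ under $P$ and $h_i$ under $Q$, and discard regions where both vanish. Let $u_i$ and $c_i$ be the probabilities, under $P$ and $Q$, of landing in region $i$ with $Z=1$. Then $\sum_i c_i\le F$. Jensen's inequality gives $\sum_i g_i\log(g_i/u_i)\le b$.

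Put $e_i=\max\{0,(h_iu_i-g_ic_i)/(g_i+h_i)\}$. The outcomes with $Z=1$ contribute at least $\sum_i e_i^2/(2(u_i+c_i))$ to $\eta$, where terms with $u_i+c_i=0$ are zero. Since $\sum_i(u_i+c_i)\le2$, Cauchy–Schwarz gives $\sum_i e_i\le2\sqrt\eta$.

For $\sigma>0$, choose

$$f_i=\min\left\{1,\ \frac{c_i+\sigma(g_i+h_i)}{h_i\,(1+2\sigma/F)}\right\},$$

with $f_i=1$ if $h_i=0$. Then $\sum_i h_if_i\le F$. For $g_i>0$, the definition of $e_i$ gives

$$\frac{h_iu_i}{g_i}\le\bigl(c_i+\sigma(g_i+h_i)\bigr)\left(1+\frac{e_i}{\sigma g_i}\right).$$

It follows that

$$\log\frac1{f_i}\le\log\frac{g_i}{u_i}+\log\left(1+\frac{e_i}{\sigma g_i}\right)+\log\left(1+\frac{2\sigma}F\right).$$

This also holds when $f_i=1$, because all three terms are nonnegative. Sum with weights $g_i$ and apply Jensen's inequality to the middle term. The backup cost is at most

$$b+\log(1+2\sqrt\eta/\sigma)+\log(1+2\sigma/F).$$

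Take $\sigma=\eta^{1/4}\sqrt F$, or let $\sigma\to0$ if $\eta=0$. ∎

Suppose the competitor uses another score, such as one trained with a KL loss. Then $Z$ is a randomized function of that score, so $\eta$ is at most the drop in squared error from adding that score as a feature. If this drop is $o(F^2)$, switching scores saves only $o(1)$ backup bits per key.

### B.2 Retrieval Structures

Suppose a structure stores $n$ independent pairs $(x,y)$ with $y\in[q]$ in $b$ bits per pair. On a stored $x$ it returns the stored $y$, and on other inputs it returns an arbitrary label. The graph of its answers is a filter on $U\times[q]$, with rate $1/q$ against uniform labels. Eq. 3 then gives a probability distribution $f(x,\cdot)$ over labels. By the proof of Theorem 1, its expected log loss on a fresh pair is at most $b+\log(1+q/T)$.

### B.3 Very Small False Positive Rates

Corollary 2 needs some lower bound on $F$, assuming pseudorandom generators secure against polynomial-size circuits. Let $P$ be the output distribution of a generator that stretches $d/10$ bits to $d$ bits, and let $Q$ be uniform on the non-outputs. The two are indistinguishable, so $B_{p,1/p}\ge L$ for every polynomial $p$ and all large $d$. An unbounded builder can list the seeds of the keys. This gives polynomial-size query circuits, $d/10$ bits per key and no false positives. For $F=2^{-d}$, that is a tenth of $L$.
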